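# How many pixels are needed to reach the cosmic variance? Minimax designs for the covariance function of a Gaussian isotropic field on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariance function of a Gaussian isotropic field on the sphere is to be estimated at a fixed angle $\gamma\in(0,\pi)$. One realization is observed at $N$ points chosen in advance, possibly at random. We assume that the variance is at most one, that there are no multipoles below $M$, and that no multipole contributes more than $1/W$ to the variance, where $1\le W\le M$. We show that the smallest worst-case mean squared error, over all designs and all estimators, has the order
$$\min\Big\{\frac1M,\ \frac1{WM^2}+\frac1{M^{1/3}N^{4/3}}\Big\}.$$
Thus the order $M^{5/4}W^{3/4}$ of points is necessary and sufficient to match, up to a constant, the worst-case error of observing the whole sphere. For $W=1$, where the shape of the spectrum is unrestricted, this number is $M^{5/4}$. The design has to depend on the angle: any one design needs the order $WM^2$ of points, except for a set of angles of small measure.

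**MSC 2020 subject classifications:** Primary 62M30, 62K05; secondary 62C20, 60G60.

**Keywords and phrases:** Circular means, cosmic variance, minimax risk, pixelization, sampling design.

**Contents**

1. Introduction
2. Preliminaries
3. A lower bound for every design
4. Empirical covariances from random pixels
5. A design that attains the lower bound
6. Conclusion

A. Spherical harmonics near a great circle
B. Some formulae

## 1. Introduction

Let $T(x)$ be a Gaussian isotropic random field on the unit sphere $\mathbb S_2$ with covariance function $\mathcal C(\cos\gamma)$. In the study of the cosmic microwave background only one realization of $T$ exists. Even if it is observed everywhere, an error remains in the estimation of $\mathcal C$, known as the cosmic variance.

Leonenko, Taqqu and Terdik [6], see also [12], give the exact distribution of the empirical covariance based on the whole sphere. They reduce the cosmic variance by discarding the multipoles below a level $M$. For computation they replace the sphere by the HEALPix grid and average over pairs of pixels whose distance lies in a narrow belt around $\gamma$. Their theorems do not cover this last step.

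We ask how far that step can be improved, if both the pixels and the estimator may be chosen freely. The spectrum is unknown, the variance is at most one, and there are no multipoles below $M$. The worst-case error with the whole sphere then has order $M^{-2}$, and a grid which resolves degree $M$ has about $M^2$ pixels. We prove that, for a given $\gamma\in(0,\pi)$, about $M^{5/4}$ suitably randomized pixels give the same order of error, and that no design fixed before seeing the field can use fewer. More generally, we find the minimax risk up to constants for every number of pixels and every bound $1/W\ge1/M$ on the contribution of a single multipole.

The choice of locations for covariance estimation has a long history. Design criteria for variograms are proposed in [18], [10]. Sparse sampling and survey geometry in cosmology are studied in [4], [16], [5], and the additional variance caused by a finite sample of directions in [3]. These works evaluate or optimize the error of particular estimators or models. Sparse designs for Toeplitz covariances are analysed in [2], with many independent realizations. The closest minimax results we know are those of Marceca, Romero and Speckbacher [8]. They estimate a spectral coefficient from one realization observed on a given domain, and show that the distances occurring in the domain affect the rate. Here the target is the covariance at an angle, and the set of observation points is finite and is optimized. To our knowledge the resulting rate is new.

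Two ingredients come from harmonic analysis. The lower bound uses a weak form of the $L^{3/2}\to L^3$ inequality for circular means [14], [7]. The design uses the thin rectangles which nearly give equality in such inequalities, see [1].

Section 2 fixes the notation and defines the risk. Section 3 proves the lower bound. Section 4 treats averages over random pairs of pixels, and determines what is possible when the design does not depend on the angle. Section 5 constructs the optimal design and estimator, and Section 6 concludes. The main results are Theorems 3.1 and 5.1. The appendices contain an estimate for spherical harmonics and the standard formulae that we use.

## 2. Preliminaries

We write $dx$ for the uniform probability measure on $\mathbb S_2$, $\|\cdot\|$ for the norm of $L^2(dx)$, and $d(x,y)$ for the angular distance. The projection $\Pi_\ell$ on the spherical harmonics of degree $\ell$ has kernel $(2\ell+1)P_\ell(x\cdot y)$. The operator $\sum_\ell u_\ell\Pi_\ell$ is said to have *multiplier* $u_\ell$. An operator and its kernel are denoted by the same letter. The mean $\mathcal A_t$ over circles of angular radius $t$ has multiplier $P_\ell(\cos t)$.

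Let $T$ be a centered, jointly measurable, Gaussian isotropic field with angular spectrum $f_\ell$. The contribution of the multipole $\ell$ to the variance is $p_\ell=(2\ell+1)f_\ell/4\pi$, and we want to estimate
$$\theta=\mathcal C(\cos\gamma)=\sum_\ell p_\ell P_\ell(\cos\gamma).$$

**Assumption:** For integers $1\le W\le M$, the sequence $p$ belongs to
$$\mathcal P(M,W)=\Big\{p:\ \sum_\ell p_\ell\le1,\quad 0\le p_\ell\le 1/W,\quad p_\ell=0\text{ for }\ell<M\Big\}.$$

**Example 2.1.** The class $\mathcal P(M,1)$ contains every field of variance at most one whose low multipoles have been removed as in [6, Section 5]. The Laplace–Beltrami spectrum $f_\ell=(\ell(\ell+1)+c^2)^{-2}$, with $c$ fixed, truncated at $M$ and scaled to unit variance, has $p_\ell$ of order $M^2\ell^{-3}$. It belongs to a class with $W$ of order $M$.

A *design of size $N$* is a random list $X$ of at most $N$ points, called pixels. It is independent of $T$, and its law does not depend on $p$. Deterministic lists such as HEALPix are included. An *estimator* $\hat\theta$ is any measurable function of the values of $T$ at the pixels and of the randomness which generated $X$. We put
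$$r(X,\gamma)=\inf_{\hat\theta}\sup_{p\in\mathcal P(M,W)}\mathbb E(\hat\theta-\theta)^2,\qquad r_N(\gamma)=\inf_{X\text{ of size }N}r(X,\gamma).$$

Throughout, $\gamma$ lies in a compact interval $J\subset(0,\pi)$. Constants in $\lesssim$ and $\asymp$ depend only on $J$. For a complex random variable $Z$ we write $\|Z\|_2^2=\mathbb E|Z|^2$ and $\operatorname{Var}Z=\|Z-\mathbb EZ\|_2^2$.

By (B.2), the estimator $\hat\theta=0$ has risk $\lesssim1/M$. The empirical covariance $\widehat{\mathcal C}$ based on the whole sphere is unbiased, and by [6, (3.9)],
$$\operatorname{Var}\widehat{\mathcal C}(\cos\gamma)=\sum_\ell\frac{2p_\ell^2P_\ell^2(\cos\gamma)}{2\ell+1}\lesssim\frac1{WM^2}.\tag{2.1}$$

**Lemma 2.1.** *Every estimator of $\theta$, even one which uses the whole field, has maximal risk $\gtrsim1/(WM^2)$ over $\mathcal P(M,W)$.*

*Proof.* By (B.2) there are $W$ degrees in $[M,3M)$ with $|P_\ell(\cos\gamma)|\gtrsim M^{-1/2}$. On these degrees put $p_\ell=(1+\varepsilon\operatorname{sgn}P_\ell(\cos\gamma))/2W$, and put $p_\ell=0$ elsewhere. Compare $\varepsilon=0$ with $\varepsilon=(6WM)^{-1/2}$. The field is determined by at most $6WM$ independent Gaussian coefficients, so by (B.6) the total variation distance is at most $1/2$. The values of $\theta$ differ by $\gtrsim(WM^2)^{-1/2}$. Apply the two-point bound of Appendix B. □

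Thus $1/(WM^2)$ is the order of the cosmic variance of the class.

## 3. A lower bound for every design

We begin with the inequality which produces the exponent $4/3$. It is classical, and we include the usual splitting argument.

**Lemma 3.1.** *If $0\le w\le1$, then $\langle w,\mathcal A_tw\rangle\lesssim(\int w)^{4/3}$, uniformly for $t$ in a fixed compact subinterval of $(0,\pi)$.*

*Proof.* For small $\delta$, let $\bar{\mathcal A}$ be the average of $\mathcal A_{t'}$ over $t'\in[t,t+\delta]$. Its kernel is $\lesssim1/\delta$. By (B.3), the operator norm of $\mathcal A_t-\bar{\mathcal A}$ is $\lesssim\delta^{1/2}$. Hence
$$\langle w,\mathcal A_tw\rangle\lesssim\delta^{-1}\Big(\int w\Big)^2+\delta^{1/2}\int w.$$
Take $\delta$ to be a small constant times $(\int w)^{2/3}$. □

We next perturb the spectrum so that the covariance changes mainly near the angle $\gamma$. For an integer $L\ge M$, let $U$ have multiplier
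$$u_\ell=c_0\sqrt L\,P_\ell(\cos\gamma)\,\mathbf 1\{2L<\ell\le4L\},$$
where the constant $c_0>0$ is such that $|u_\ell|\le1/2$. Fix a compact interval $J'\subset(0,\pi)$ whose interior contains $J$. By (B.2) and the Christoffel–Darboux formula (B.4),
$$\int U(x,y)^2\,dy\lesssim L^2,\qquad |U(x,y)|\lesssim L\quad\text{if }d(x,y)\notin J'.\tag{3.1}$$

Let $0\le\beta\le1$ be smooth, supported in $[1,5]$ and equal to one on $[2,4]$. Let $B$ have multiplier $\beta(\ell/L)$. If $x_i$ are the distinct pixels of $X$ and $c_1>0$ is a small constant, define
$$Sg=\big(c_1L^{-1}Bg(x_i)\big)_i,\qquad \Omega=S^*(SS^*+\tfrac12I)^{-1}S,\qquad \mathcal I(\gamma)=\mathbb E\operatorname{tr}(\Omega U\Omega U).$$

**Lemma 3.2.** *For every design and every integer $L\ge M$,*
$$r(X,\gamma)\gtrsim\frac1{L\,(1+\mathcal I(\gamma))}.$$

*Proof.* For $0\le\varepsilon\le1$ and an integer $\Lambda>5L$, put
$$p^\varepsilon_\ell=c_1^2L^{-2}(2\ell+1)\beta(\ell/L)^2(1+\varepsilon u_\ell)+\frac1{4W}\mathbf 1\{\Lambda\le\ell<\Lambda+2W\}.$$
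If $c_1$ is small, $p^\varepsilon\in\mathcal P(M,W)$. By (B.2), the values of $\theta$ under $p^\varepsilon$ and $p^0$ differ by
$$\varepsilon c_0c_1^2L^{-3/2}\sum_{2L<\ell\le4L}(2\ell+1)P_\ell^2(\cos\gamma)\asymp\varepsilon L^{-1/2}.$$

Fix the pixels and let $\Lambda\to\infty$. The second part of the spectrum contributes a covariance matrix which tends to $\frac12I$; for antipodal pixels the even and odd degrees cancel. The covariance matrix of the observations therefore tends to
$$\Gamma_\varepsilon=\tfrac12I+S(I+\varepsilon U)S^*.$$
The matrix $\Gamma_0^{-1/2}SUS^*\Gamma_0^{-1/2}$ has operator norm at most $1/2$, and its squared Hilbert–Schmidt norm is $\operatorname{tr}(\Omega U\Omega U)$.

Take $\varepsilon=\frac12(1+\mathcal I(\gamma))^{-1/2}$. By (B.6) and Jensen's inequality, the total variation distance between the two limiting laws, averaged over the design, is at most $1/4$. By dominated convergence the averaged distance is at most $1/2$ for some finite $\Lambda$. The two-point bound completes the proof. □

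**Theorem 3.1.** *For all $1\le W\le M$, $N\ge1$ and $\gamma\in J$,*
$$r_N(\gamma)\gtrsim\min\Big\{\frac1M,\ \frac1{WM^2}+\frac1{M^{1/3}N^{4/3}}\Big\}.$$

*Proof.* Take $L=M$ and fix the pixels. By the Cauchy–Schwarz inequality and (B.5),
$$\|Sg\|^2\le\int\zeta|g|^2,\qquad \zeta(y)=CL^{-2}\sum_i|B(x_i,y)|,\qquad\int\zeta\lesssim NL^{-2}.$$
That is, $S^*S\le\zeta$, where $\zeta$ acts by multiplication. Inversion reverses the order of positive operators, so
$$\Omega=I-\tfrac12\big(S^*S+\tfrac12I\big)^{-1}\le w:=\frac{\zeta}{\zeta+1/2}.$$
Here $0\le w\le1$ and $\int w\lesssim NL^{-2}$. The bound $w\le1$ is what makes the argument valid for clustered pixels.

Since $U\Omega U$ and $UwU$ are positive operators of finite rank,
$$\operatorname{tr}(\Omega U\Omega U)\le\operatorname{tr}(wU\Omega U)\le\operatorname{tr}(wUwU)=\iint w(x)w(y)U(x,y)^2\,dx\,dy.$$
By Lemma 3.1 and (3.1), the pairs with $d(x,y)\in J'$ contribute $\lesssim L^2(\int w)^{4/3}$. The other pairs contribute $\lesssim L^2(\int w)^2\le L^2(\int w)^{4/3}$. Hence $\mathcal I(\gamma)\lesssim M^{-2/3}N^{4/3}$, and Lemma 3.2 gives
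$$r(X,\gamma)\gtrsim\big(M+M^{1/3}N^{4/3}\big)^{-1}.$$
Combine this with Lemma 2.1. □

## 4. Empirical covariances from random pixels

Let $\psi$ be smooth and supported in $[1/2,2]$, with $\sum_{L=1,2,4,\dots}\psi(\ell/L)^2=1$ for $\ell\ge1$. Let $\Psi$ be either the identity or the operator with multiplier $\psi(\ell/L)$, and put $Y=\Psi T$.

One pixel gives an unbiased *reading* $\tilde T(x)$ of $Y(x)$. If $\Psi$ is the identity, take $\tilde T(x)=T(x)$. Otherwise let $A=\int|\Psi(x,y)|\,dy$, which is $\lesssim1$ by (B.5). Draw a pixel $x'$ with density $|\Psi(x,\cdot)|/A$ and set
$$\tilde T(x)=A\operatorname{sgn}\Psi(x,x')\,T(x').$$
Given $T$ and $x$, its mean is $Y(x)$.

Let $a,b$ be probability densities on $\mathbb S_2$. Draw $x_1,\dots,x_K$ from $a$ and $y_1,\dots,y_K$ from $b$, and take a reading at each point, all independently. For a bounded kernel $\kappa$ put
$$Q(\kappa)=\frac1{K^2}\sum_{i,k=1}^K\kappa(x_i,y_k)\tilde T(x_i)\tilde T(y_k).\tag{4.1}$$
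The same $2K$ pixels serve for all kernels $\kappa$.

**Lemma 4.1.** *Let $\sum p_\ell\le1$ and $Q_0=\iint a(x)b(y)\kappa(x,y)Y(x)Y(y)\,dx\,dy$. Then $\mathbb EQ(\kappa)=\mathbb EQ_0$ and*
$$\operatorname{Var}Q(\kappa)\lesssim\operatorname{Var}Q_0+\frac{V_1+V_2}K+\frac{V_3}{K^2},$$
*where*
$$V_1=\int a(x)\operatorname{Var}\Big(\int b\,\kappa(x,\cdot)Y\Big)dx,\qquad V_2=\int b(y)\operatorname{Var}\Big(\int a\,\kappa(\cdot,y)Y\Big)dy,\qquad V_3=\iint ab\,|\kappa|^2.$$

*Proof.* Given $T$, the statistic (4.1) is a two-sample U-statistic with mean $Q_0$. By the Hoeffding decomposition, the expectation of its conditional variance is at most
$$\frac1K\mathbb E\Big|\tilde T(x_1)\int b\,\kappa(x_1,\cdot)Y\Big|^2+\frac1K\mathbb E\Big|\tilde T(y_1)\int a\,\kappa(\cdot,y_1)Y\Big|^2+\frac1{K^2}\mathbb E\big|\kappa(x_1,y_1)\tilde T(x_1)\tilde T(y_1)\big|^2.$$
Given the design, each reading is Gaussian with bounded variance. Now use $\mathbb E|G_1G_2|^2\le3\,\mathbb E|G_1|^2\,\mathbb E|G_2|^2$ for centered jointly Gaussian variables. □

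The next theorem shows that a belt estimator like that of [6, (6.2)] is optimal as long as the pixels do not depend on the angle.

**Theorem 4.1.** *Put $\bar r=\min\{M^{-1},\ W^{-1}M^{-2}+N^{-1}\}$.*

*(i) For every design $X$ of size $N$ and every $0<\eta<1$, we have $r(X,\gamma)\gtrsim\eta\,\bar r$ for all $\gamma\in J$ outside a set of Lebesgue measure at most $\eta$.*

*(ii) If $X$ consists of $N$ independent uniform points, then $r(X,\gamma)\lesssim\bar r$ for all $\gamma\in J$.*

*Proof.* (i) Take $L=M+N$ in Lemma 3.2. Since $\Gamma_0\ge\frac12I$ and $BUB=U$,
$$\operatorname{tr}(\Omega U\Omega U)\lesssim L^{-4}\sum_{i,k}U(x_i,x_k)^2.$$
For all $x,y$ we have $\int_JU(x,y)^2d\gamma\lesssim L^2$. If $d(x,y)\notin J'$, this follows from (3.1). Otherwise, orthogonality of the Legendre polynomials bounds the integral by a constant times $L\sum_{2L<\ell\le4L}(2\ell+1)P_\ell^2(x\cdot y)\lesssim L^2$. Therefore $\int_J\mathcal I(\gamma)d\gamma\lesssim N^2/L^2\le1$. Apply Markov's inequality and Lemmas 3.2 and 2.1.

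(ii) We may assume $N\ge2$. In (4.1) take $\Psi=I$, $a=b=1$ and $K=\lfloor N/2\rfloor$. Let $\kappa$ be the indicator of $|d(x,y)-\gamma|\le c/N$, with $c$ small, normalized to have integral one. The squared bias is $\lesssim1/N$ by (B.3). As in (2.1), $\operatorname{Var}Q_0\lesssim1/(WM^2)$. Also $V_1,V_2\le1$ and $V_3\lesssim N$. Use this estimator or the zero estimator, whichever has the smaller bound. □

## 5. A design that attains the lower bound

We treat one band of multipoles at a time. Let $L$ be a power of two and let $\Psi$ have multiplier $\psi(\ell/L)$. The field $Y=\Psi T$ has covariance
$$\mathcal C_L(\cos t)=\sum_\ell q_\ell P_\ell(\cos t),\qquad q_\ell=\psi(\ell/L)^2p_\ell.$$
Until Theorem 5.1 we assume only that $\sum p_\ell\le1$ and $p_\ell\le1/W$.

The pixels will lie near pairs of rectangles of size $h^{-1}\times h^{-1/2}$ which face each other at distance $\gamma$. Small rectangles give many pairs of pixels at nearly the right distance. However, they see few independent waves if the spectrum has a sharp peak. We therefore locate the peaks with a pilot sample, and estimate their contributions from larger rectangles.

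### 5.1. One pair of rectangles

Fix a smooth function $0\le\phi\le1$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Let $s=h^{-1/2}$. Let $x$ have longitude $s^2\xi_1$ and latitude $s\xi_2$, and let $y$ have longitude $\gamma+s^2\xi_3$ and latitude $s\xi_4$. Define the probability densities
$$a(x)\propto\phi(\xi_1)\phi(\xi_2),\qquad b(y)\propto\phi(\xi_3/A_0)\phi(\xi_4),\qquad A_0=5+8/\sin\gamma.$$
Their supports have area $\asymp h^{-3/2}$. Put $\tau=h\,(d(x,y)-\gamma)$. The identity
$$\cos d(x,y)=\sin(s\xi_2)\sin(s\xi_4)+\cos(s\xi_2)\cos(s\xi_4)\cos\big(\gamma+s^2(\xi_3-\xi_1)\big)$$
shows that $\tau$ is a smooth function of $(s,\xi,\gamma)$ for small $s$, including $s=0$, where it equals
$$\xi_3-\xi_1+\frac{(\xi_2^2+\xi_4^2)\cos\gamma-2\xi_2\xi_4}{2\sin\gamma}.$$

In particular $\partial\tau/\partial\xi_3\ge1/2$ for small $s$. Changing variables from $\xi_3$ to $\tau$, we see that the density $D_s(\tau)$ of $\tau$ under $a\otimes b$ is smooth in $(s,\tau,\gamma)$. By the choice of $A_0$, $D_0>0$ on $[-3,3]$. Fix a power of two $h_*$, depending only on $J$, such that for $h\ge h_*$ these statements hold, $D_s\gtrsim1$ on $[-3,3]$, and $\gamma\pm2/h\in J'$.

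A *level* is a power of two $n$ with $1\le n\le L/h_*$. At level $n$ we take $h=L/n$. For $j\in\mathbb Z$ define
$$\kappa_j(x,y)=\frac{\phi(\tau)e^{\mathrm ij\tau}}{2\pi D_s(\tau)},\qquad Z_{n,j}=Q(\kappa_j),$$
with $\kappa_j=0$ where $\phi(\tau)=0$. By Lemma 4.1, $Z_{n,j}$ is unbiased for
$$\theta_{n,j}=\frac1{2\pi}\int\phi(\tau)e^{\mathrm ij\tau}\,\mathcal C_L\big(\cos(\gamma+\tau/h)\big)\,d\tau.\tag{5.1}$$

Its variance depends on the spectral mass near the degree $|j|h$. We measure this mass by
$$\mu_k=\sum_\ell q_\ell\,\phi(\ell/h-k),\qquad m_{n,j}=\sum_{k=0}^{2n}\frac{\mu_k}{(1+||j|-k|)^2}.\tag{5.2}$$
With $\delta_{j\ell}=(1+||j|-\ell/h|)^{-2}$ we have $m_{n,j}\asymp\sum_\ell q_\ell\delta_{j\ell}$. Consequently
$$\sum_jm_{n,j}\lesssim1,\qquad m_{n,j}\lesssim\min\{1,h/W\},\qquad m_{n,j}\lesssim n^{-2}\ \text{ for }|j|>4n.\tag{5.3}$$

**Lemma 5.1.** *For every deterministic summable sequence $(c_j)$,*
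$$\operatorname{Var}\sum_jc_jZ_{n,j}\lesssim\sum_j|c_j|^2\Big(\frac{m_{n,j}}{\sqrt{nL}}+\frac1K\Big)^2.$$

*Proof.* Call a function of $\xi$ an *amplitude* if its derivatives of each order are bounded on the support of $a\otimes b$, uniformly in $L,n,j$. Let $\mathcal S$ be the class of functions $e^{\mathrm ij\tau}F$ with $F$ an amplitude. It contains $h^{-3/2}a\kappa_j$, $h^{-3/2}b\kappa_j$ and $h^{-3}ab\kappa_j$.

Let $\Delta$ be the Laplace–Beltrami operator in $x$. Since $|\nabla d|=1$,
$$(\Delta+j^2h^2)(e^{\mathrm ij\tau}F)=e^{\mathrm ij\tau}\big(2\mathrm ijh\,\nabla d\cdot\nabla F+\mathrm ijh\,F\Delta d+\Delta F\big).$$
A derivative in longitude or latitude maps an amplitude to $h$ times an amplitude. Hence
$$\mathcal L=\frac{\Delta+j^2h^2}{h^2(n+|j|)}\qquad\text{and}\qquad\mathcal M=(1+\mathcal L^2)^2$$
preserve $\mathcal S$. On harmonics of degree $\ell\in[L/2,2L]$, the eigenvalue of $\mathcal L$ has modulus at least $\frac12\big||j|-\sqrt{\ell(\ell+1)}/h\big|$. The eigenvalue of $\mathcal M$ is therefore $\gtrsim\delta_{j\ell}^{-2}$.

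The support of $a$ lies within distance $2/h$ of the meridian of longitude zero. In longitude $u$ and latitude $z$, the rotations along this meridian are generated by $R=\cos u\,\partial_z+\sin u\tan z\,\partial_u$. This operator maps an amplitude to $h^{1/2}$ times an amplitude. Since $\tau$ is itself an amplitude, $h^{-1/2}(1+|j|)^{-1}R$ preserves $\mathcal S$.

For smooth $g$ supported in the support of $a$, Lemma A.1(i) applied to $\mathcal Mg$ gives
$$\|\Pi_\ell g\|\lesssim\delta_{j\ell}^2\big(h^{-1/2}\|\mathcal Mg\|+L^{-1}\|R\mathcal Mg\|\big).\tag{5.4}$$
If $g\in\mathcal S$, with $y$ fixed, the bracket is $\lesssim h^{-1/2}(1+|j|/n)\,h^{-3/4}$. Also $\delta_{j\ell}(1+|j|/n)\lesssim1$, because $\ell/h\le2n$.

The same statements hold in the variable $y$, with the meridian of longitude $\gamma$. Operators acting in $x$ commute with those acting in $y$. Applying (5.4) in one variable, or in both successively, we get for $\ell,\ell'\in[L/2,2L]$ and $x,y$ in the two rectangles
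$$\|\Pi_\ell(a\kappa_j(\cdot,y))\|+\|\Pi_\ell(b\kappa_j(x,\cdot))\|\lesssim h^{1/4}\delta_{j\ell},\qquad\|(\Pi_\ell\otimes\Pi_{\ell'})(ab\kappa_j)\|\lesssim h^{1/2}\delta_{j\ell}\delta_{j\ell'}.$$

Now use Lemma 4.1 with $\kappa=\sum c_j\kappa_j$. By (B.7), the Cauchy–Schwarz inequality and $\sum_j\delta_{j\ell}\lesssim1$,
$$\operatorname{Var}Q_0\lesssim\frac h{L^2}\sum_{\ell,\ell'}q_\ell q_{\ell'}\Big(\sum_j|c_j|\delta_{j\ell}\delta_{j\ell'}\Big)^2\lesssim\frac1{nL}\sum_j|c_j|^2m_{n,j}^2,$$
$$V_1+V_2\lesssim\frac{h^{1/2}}L\sum_\ell q_\ell\Big(\sum_j|c_j|\delta_{j\ell}\Big)^2\lesssim\frac1{\sqrt{nL}}\sum_j|c_j|^2m_{n,j}.$$
Finally, $V_3\lesssim\int_{-\pi}^{\pi}|\sum_jc_je^{\mathrm ij\tau}|^2d\tau\lesssim\sum_j|c_j|^2$. □

### 5.2. The pilot sample

Put $e_{n,j}=\sum_{k=0}^{2n}(1+||j|-k|)^{-2}$. Then $e_{n,j}\lesssim1$ and $\sum_je_{n,j}\lesssim n$.

**Lemma 5.2.** *At each level $n$ there are real statistics $\hat m_{n,j}$ of the form (4.1), all based on the same $2K$ pixels and summable in $j$, such that*
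$$\|\hat m_{n,j}-m_{n,j}\|_2\lesssim\frac{m_{n,j}}{\sqrt n}+\frac{\sqrt n}K\,e_{n,j}.$$

*Proof.* Let $t$ be the distance to a fixed point $o$. In this proof we use the densities
$$a\propto\Big(\frac{\sin(ht/2)}{\sin(t/2)}\Big)^8,\qquad b\propto(1+ht)^{-4}.$$
Then $a$ is a spherical polynomial of degree less than $4h$, $a\lesssim h^2(1+ht)^{-8}$, and $b\asymp h^2(1+ht)^{-4}$.

For $0\le k\le2n$ let $F$ have multiplier $F_\ell=\phi(\ell/h-k)$, and let $\hat\mu_k=Q(\kappa)$ with $\kappa(x,y)=F(x,y)/b(y)$. Here $Q_0=\int a\,Y\cdot FY$, so $\hat\mu_k$ is unbiased for $\mu_k$. Put $\mu_k'=\sum_{|\ell-kh|\le6h}q_\ell$. We bound the four terms of Lemma 4.1.

By the three-term recurrence, the kernel $(1-x\cdot y)F(x,y)$ has multiplier
$$-\frac{F_{\ell+1}-2F_\ell+F_{\ell-1}}2-\frac{F_{\ell+1}-F_{\ell-1}}{4\ell+2}.$$
This is $O(h^{-2})$. For the second term, note that $\phi'$ vanishes at the integers, so that $|F_{\ell+1}-F_{\ell-1}|\lesssim(\ell+1)h^{-2}$. Both this multiplier and $F_\ell$ are supported on $O(h)$ degrees of size $O(L)$. Parseval's identity gives $\int F(x,y)^2(1+hd(x,y))^4dy\lesssim Lh$. Since
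$$1/b(y)\lesssim h^{-2}(1+hd(x,o))^4(1+hd(x,y))^4,$$
we obtain $V_3=\iint a(x)F(x,y)^2/b(y)\lesssim L/h=n$.

By Lemma A.1(ii) and duality, a harmonic $H$ of degree $\ell\ge1$ satisfies $\int_{t\le\delta}|H|^2\lesssim\delta\|H\|^2$. Summing over dyadic caps gives $\int a|H|^2\lesssim h\|H\|^2$, and hence $\|\Pi_\ell(ag)\|^2\lesssim h\int a|g|^2$. If $g$ lies in the range of $F$, then $\Pi_\ell(ag)=0$ unless $|\ell-kh|\le6h$. For such $g$, (B.7) yields
$$\operatorname{Var}\int agY\lesssim\frac{\mu_k'}n\int a|g|^2.\tag{5.5}$$

Taking $g=F(\cdot,y)$ gives $V_2\lesssim\mu'_kV_3/n\lesssim\mu_k'$. Taking $g=FY'$, where $Y'$ is an independent copy of $Y$, and using (B.7) again gives $\operatorname{Var}Q_0\lesssim(\mu_k')^2/n$. Also $V_1=\sum q_\ell F_\ell^2\le\mu_k'$. Therefore
$$\|\hat\mu_k-\mu_k\|_2\lesssim\frac{\mu_k'}{\sqrt n}+\frac{\sqrt n}K.$$
Define $\hat m_{n,j}$ by replacing $\mu_k$ with $\hat\mu_k$ in the formula for $m_{n,j}$. The claim follows from the triangle inequality, since $\sum_k\mu_k'(1+||j|-k|)^{-2}\lesssim m_{n,j}$. □

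### 5.3. Combining the levels

Each coefficient (5.1) can be expressed at the next level. Let $\sum_r\chi_re^{\mathrm ir\tau}$ be the Fourier series of $\phi(2\tau)$ on $[-\pi,\pi]$, and define
$$(\mathcal Hc)_k=2\sum_j\chi_{k-2j}\,c_j.$$
The $\chi_r$ decay faster than any power. Hence $\mathcal H$ is bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$, even with $|\chi_r|$ in place of $\chi_r$.

Substitute $2\tau$ for $\tau$ in (5.1) and use $\phi(2\tau)=\phi(2\tau)\phi(\tau)$. For summable $c$ this gives the first of the identities
$$\sum_jc_j\theta_{n,j}=\sum_k(\mathcal Hc)_k\,\theta_{2n,k},\qquad\mathcal H\mathbf 1=\mathbf 1.\tag{5.6}$$
The second holds because $2\sum_j\chi_{k-2j}=\phi(0)+(-1)^k\phi(2\pi)=1$.

**Proposition 5.1.** *For every level $\nu$ there are a design of size at most $C_*L^{1/2}\nu^{3/2}$, with $C_*$ a constant, and an estimator $\hat\theta_L$ such that*
$$\|\hat\theta_L-\mathcal C_L(\cos\gamma)\|_2\lesssim\frac1{\nu\sqrt L}+\frac1{L\sqrt W}$$
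*whenever $\sum p_\ell\le1$ and $p_\ell\le1/W$. Neither the design nor the estimator depends on $W$.*

*Proof.* We use the levels $n=\nu,2\nu,\dots,n_1$, where $n_1=\min\{\nu^2,L/h_*\}$. Put
$$\rho_n=\max\Big\{\frac\nu n,\frac n{n_1}\Big\},\qquad\lambda_n=\rho_n^{1/8}\frac n{\nu^2},\qquad K_n=\big\lceil\rho_n^{1/8}L^{1/2}\nu^{3/2}\big\rceil.$$
These quantities are comparable at consecutive levels, and $\sum_n\rho_n^{1/16}\lesssim1$. At each level take the samples of Lemmas 5.1 and 5.2 with $K=K_n$, all drawn independently. The number of pixels is $4\sum K_n\lesssim L^{1/2}\nu^{3/2}$.

For $n<n_1$ let $w_{n,j}$ be $\hat m_{n,j}/\lambda_n$ truncated to $[0,1]$, and let $w_{n_1}=0$. The weight $w_{n,j}$ is the part of $\theta_{n,j}$ which is passed on to the next level. Define
$$v_{\nu,j}=\mathbf 1\{|j|\le4\nu\},\qquad v_n=\mathcal Hw_{n/2}\quad(n>\nu),\qquad c_n=v_n-w_n,$$
$$\hat\theta_L=\operatorname{Re}\sum_n\sum_jc_{n,j}Z_{n,j}.$$
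The series converges absolutely, since $c_n$ is summable and $Z_{n,j}$ is bounded in $j$.

Let $w^*,v^*,c^*$ be the deterministic sequences obtained with $m_{n,j}$ in place of $\hat m_{n,j}$, and put $\epsilon_{n,j}=Z_{n,j}-\theta_{n,j}$. By (5.6), the sum $\sum_{n,j}c_{n,j}\theta_{n,j}$ telescopes to $\sum_{|j|\le4\nu}\theta_{\nu,j}$, whatever the weights are. The error is therefore the real part of
$$\Big(\sum_{|j|\le4\nu}\theta_{\nu,j}-\mathcal C_L(\cos\gamma)\Big)+\sum_{n,j}c^*_{n,j}\epsilon_{n,j}+\sum_{n,j}(c_{n,j}-c^*_{n,j})\epsilon_{n,j}.\tag{5.7}$$

*The first term.* For a function $G$ on $[-2,2]$ let
$$\mathcal E(G)=\sum_{|j|\le4\nu}\frac1{2\pi}\int\phi(\tau)G(\tau)e^{\mathrm ij\tau}d\tau-G(0).$$
We always have $|\mathcal E(G)|\lesssim\nu\sup|G|$. Suppose that $G=e^{\mathrm i\alpha\tau}G_0$, where $|\alpha|\le3\nu$ and $G_0$ is bounded together with three derivatives. Then Fourier inversion and integration by parts give $|\mathcal E(G)|\lesssim\sum_{|j|>4\nu}|j|^{-3}\lesssim\nu^{-2}$.

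Take $G(\tau)=P_\ell(\cos(\gamma+\nu\tau/L))$ with $L/2\le\ell\le2L$. If $\nu^2\le L$, formula (B.1) gives $|\mathcal E(G)|\lesssim L^{-1/2}\nu^{-2}+\nu L^{-3/2}$. If $\nu^2>L$, we use that $P_\ell(\cos t)$ is a convex combination of the $e^{\mathrm ikt}$ with $|k|\le\ell$, and get $|\mathcal E(G)|\lesssim\nu^{-2}$. Summing with the weights $q_\ell$, we find in both cases that the first term of (5.7) is $\lesssim1/(\nu\sqrt L)$.

*The second term.* We have $(w^*_{n,j})^2\le m_{n,j}/\lambda_n$ and $\lambda_\nu=1/\nu$. Hence, by (5.3),
$$|c^*_{n,j}|\lesssim1,\qquad\sum_j|c^*_{n,j}|^2\lesssim1/\lambda_n.\tag{5.8}$$
We claim that
$$|c^*_{n,j}|\,m_{n,j}\lesssim\lambda_n\qquad\text{for }n<n_1.\tag{5.9}$$
Indeed, $c_n^*=(\mathbf 1-w_n^*)-(\mathbf 1-v_n^*)$, and $(1-w^*_{n,j})m_{n,j}\le\lambda_n$ by definition. For $n=\nu$, the bound $|1-v^*_{\nu,j}|m_{\nu,j}\lesssim\lambda_\nu$ follows from (5.3). For $n>\nu$ and $h=L/n$, we have
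$$1+\Big||j|-\frac{\ell}{2h}\Big|\le(1+|k-2j|)\Big(1+\Big||k|-\frac\ell h\Big|\Big),$$
so that $m_{n,k}\lesssim(1+|k-2j|)^2m_{n/2,j}$. Since $\mathcal H\mathbf 1=\mathbf 1$,
$$|1-v^*_{n,k}|\,m_{n,k}\lesssim\sum_j|\chi_{k-2j}|(1+|k-2j|)^2(1-w^*_{n/2,j})\,m_{n/2,j}\lesssim\lambda_n.$$
This proves (5.9).

For $n<n_1$, Lemma 5.1 together with (5.3), (5.8) and (5.9) gives
$$\operatorname{Var}\sum_jc^*_{n,j}Z_{n,j}\lesssim\frac{\lambda_n}{nL}+\frac1{\lambda_nK_n^2}\le\frac{\rho_n^{1/8}+(\nu/n)\rho_n^{-3/8}}{\nu^2L}\lesssim\frac{\rho_n^{1/8}}{\nu^2L}.$$
At the level $n_1$ we use (5.3) instead of (5.9). The term $\lambda_n/(nL)$ is then replaced by $\min\{1,h/W\}/(n_1L)$. This is $\le1/(\nu^2L)$ if $n_1=\nu^2$, and $\lesssim1/(WL^2)$ if $n_1=L/h_*$. Adding the standard deviations over the levels gives the required bound for the second term.

*The third term.* The weights and the errors are dependent, because they come from the same realization. They are, however, conditionally independent given $T$. Consider the norm
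$$\|Z\|_\circ=\Big(\mathbb E\big[\mathbb E(|Z|^2\mid T)^2\big]\Big)^{1/4}.$$
If $Z$ and $Z'$ are conditionally independent given $T$, then $\|ZZ'\|_2\le\|Z\|_\circ\|Z'\|_\circ$.

Suppose that, for each fixed design, $Z$ is a polynomial of degree two in the observations. Minkowski's inequality and Gaussian hypercontractivity give
$$\|Z\|_\circ^2\le\mathbb E\big[\mathbb E(|Z|^4\mid\text{design})^{1/2}\big]\le9\|Z\|_2^2.$$
Thus the bounds of Lemmas 5.1 and 5.2 for $\epsilon_{n,j}$ and $\hat m_{n,j}-m_{n,j}$ also hold in $\|\cdot\|_\circ$.

Considering separately $m_{n,j}\le\lambda_n$ and $m_{n,j}>\lambda_n$, we find
$$|w_{n,j}-w^*_{n,j}|\le\frac{|\hat m_{n,j}-m_{n,j}|}{\max\{\lambda_n,m_{n,j}\}}.$$
Lemma 5.2 and the boundedness of $\mathcal H$ now give
$$\sup_j\|c_{n,j}-c^*_{n,j}\|_\circ\lesssim\frac1{\sqrt n}+\frac{\sqrt n}{K_n\lambda_n},\qquad\sum_j\|c_{n,j}-c^*_{n,j}\|_\circ\lesssim\frac1{\lambda_n\sqrt n}+\frac{n^{3/2}}{K_n\lambda_n}.$$
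Moreover $\|\epsilon_{n,j}\|_\circ\lesssim m_{n,j}/\sqrt{nL}+1/K_n$. Pair the supremum with the first summand and the sum with the second. Since $\sum_jm_{n,j}\lesssim1$ and $n\le L$,
$$\begin{aligned}\Big\|\sum_j(c_{n,j}-c^*_{n,j})\epsilon_{n,j}\Big\|_2&\lesssim\frac1{n\sqrt L}+\frac1{K_n\lambda_n\sqrt n}+\frac{n^{3/2}}{K_n^2\lambda_n}\\&\le\frac1{\nu\sqrt L}\Big(\frac\nu n+\Big(\frac\nu n\Big)^{3/2}\rho_n^{-1/4}+\Big(\frac nL\Big)^{1/2}\rho_n^{-3/8}\Big).\end{aligned}$$
Both $\nu/n$ and $n/L$ are at most $\rho_n$, so the last bracket is at most $3\rho_n^{1/8}$. Summing over the levels completes the proof. □

**Theorem 5.1.** *For all integers $1\le W\le M$ and $N\ge1$, and all $\gamma\in J$,*
$$r_N(\gamma)\asymp\min\Big\{\frac1M,\ \frac1{WM^2}+\frac1{M^{1/3}N^{4/3}}\Big\}.$$
*The upper bound is attained by a randomized design and an estimator which do not depend on $W$.*

*Proof.* The lower bound is Theorem 3.1. If $N\le\sqrt M$, the minimum equals $1/M$ and we use $\hat\theta=0$. Otherwise the minimum is comparable to its second entry, and we proceed as follows.

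We have $\theta=\sum_{L>M/2}\mathcal C_L(\cos\gamma)$, the sum being over powers of two. Give the band $L$ the budget $N_L=cN(M/L)^{1/8}$, with the constant $c$ so small that $\sum N_L\le N$. Apply Proposition 5.1 with the largest level $\nu$ for which $C_*L^{1/2}\nu^{3/2}\le N_L$. By maximality, $1/\nu\lesssim L^{-1}+L^{1/3}N_L^{-2/3}$. Since $W<2L$,
$$\|\hat\theta_L-\mathcal C_L(\cos\gamma)\|_2\lesssim\frac1{L\sqrt W}+L^{-1/6}N_L^{-2/3}\asymp\frac1{L\sqrt W}+M^{-1/6}N^{-2/3}\Big(\frac ML\Big)^{1/12}.\tag{5.10}$$

If there is no such level, then $L<h_*$ or $N_L<C_*L^{1/2}$. In that case we use no pixels and put $\hat\theta_L=0$. The bound (5.10) still holds, because $|\mathcal C_L(\cos\gamma)|\lesssim L^{-1/2}$.

Only finitely many bands receive pixels. Summing (5.10), the estimator $\hat\theta=\sum_L\hat\theta_L$ satisfies
$$\|\hat\theta-\theta\|_2\lesssim\frac1{M\sqrt W}+M^{-1/6}N^{-2/3}.\qquad\square$$

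**Corollary 5.1.** *If $N\ge M^{5/4}W^{3/4}$, then $r_N(\gamma)\asymp1/(WM^2)$. If $M\to\infty$ and $N=o(M^{5/4}W^{3/4})$, then $WM^2\,r_N(\gamma)\to\infty$.*

**Remark 5.1.** For $W=M$ and $\sqrt M\le N\le M^2$, the minimax risk exceeds the cosmic variance by a factor of order $(M^2/N)^{4/3}$. In this class, keeping a fraction $f$ of the $M^2$ pixels multiplies the risk by the order $f^{-4/3}$, even when the pixels are placed in the best possible way.

**Remark 5.2.** In [6] the low multipoles are subtracted using the whole map. Proposition 5.1 does not require them to vanish. If they are present, the estimator $\sum_L\hat\theta_L$ satisfies the same bound for the smoothly truncated covariance $\sum_{L>M/2}\mathcal C_L(\cos\gamma)$, provided $\sum p_\ell\le1$ and $p_\ell\le1/W$.

## 6. Conclusion

We determined, up to constants, how accurately the covariance at a fixed angle can be estimated from $N$ pixels of one realization, uniformly over $\mathcal P(M,W)$. A belt estimator on uniform random pixels reaches the cosmic variance of the class with about $WM^2$ pixels. No single design, HEALPix included, improves this order outside a small set of angles. When the angle is known in advance, the number falls to $M^{5/4}W^{3/4}$, and this order cannot be improved.

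The results are worst-case statements for a nonparametric class, and they do not give the risk within a parametric model. We have not optimized the constants, and the angles $0$ and $\pi$ are excluded. The lower bound covers deterministic and randomized designs, while the design attaining it is randomized. Sequential designs, in which a pixel may depend on values already observed, are not treated.

## Appendix A: Spherical harmonics near a great circle

Part (ii) of the next lemma is the spherical case of an estimate of Sogge [13]. We give a direct proof of both parts.

**Lemma A.1.** *Let $\ell\ge1$ and $\delta>0$.*

*(i) Let $g$ be smooth and supported within distance $\delta$ of a great circle, and let $R$ generate the rotations along that circle. Then $\|\Pi_\ell g\|^2\lesssim\delta\|g\|^2+\ell^{-2}\|Rg\|^2$.*

*(ii) If $g\in L^2$ is supported in a cap of radius $\delta$, then $\|\Pi_\ell g\|^2\lesssim\delta\|g\|^2$.*

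*Proof.* We may assume that $\delta$ is small. Put $\sigma=\ell(\ell+1)$. We show that every $g\in L^2$ supported within distance $\delta$ of the circle satisfies
$$\|\Pi_\ell g\|^2\le C\delta\|g\|^2+\frac4{3\sigma}\|R\Pi_\ell g\|^2.\tag{A.1}$$
Take the circle as the equator, with longitude $u$ and latitude $z$. Expand $\Pi_\ell g$ in the orthonormal basis $y_m(z)e^{\mathrm imu}$, $|m|\le\ell$, with $y_m$ real. The coefficients with $m^2>3\sigma/4$ are accounted for by the last term of (A.1).

Let $m^2\le3\sigma/4$. In the variable $t$ defined by $\sin z=\tanh t$, the function $y=y_m$ solves
$$y''+qy=0,\qquad q=\sigma\cosh^{-2}t-m^2.$$
Since $\cosh^{-2}(1/2)>3/4$, on $|t|\le1/2$ we have $q\asymp\sigma$ and $|q'|\lesssim\sigma$. The energy $E=y'^2+qy^2$ satisfies $|E'|=|q'|y^2\lesssim E$, so its values on this interval are all comparable.

Let $\chi\ge0$ be a fixed nonzero smooth function supported in the interval. Integration by parts and the normalization of $y$ give
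$$\int\chi E\,dt=\int(2\chi q+\chi''/2)\,y^2\,dt\lesssim\sigma.$$
Hence $E\lesssim\sigma$ and $|y_m|\lesssim1$ for $|t|\le1/2$. The squared coefficient of index $m$ is therefore $\lesssim\delta\|g_m\|^2$, where $g_m$ is the $m$th Fourier component of $g$ in $u$. Summing over $m$ proves (A.1).

Part (i) follows because $R$ commutes with $\Pi_\ell$. For (ii), add the inequalities (A.1) for two perpendicular great circles through the centre of the cap. Since $\Delta$ is the sum of the squares of the generators for three perpendicular axes, $\|R_1\Pi_\ell g\|^2+\|R_2\Pi_\ell g\|^2\le\sigma\|\Pi_\ell g\|^2$. We obtain $2\|\Pi_\ell g\|^2\le2C\delta\|g\|^2+\frac43\|\Pi_\ell g\|^2$. □

## Appendix B: Some formulae

1. *Legendre polynomials.* Uniformly for $t$ in a compact subinterval of $(0,\pi)$ and $\ell\ge1$,
$$P_\ell(\cos t)=\Big(\frac2{\pi\ell\sin t}\Big)^{1/2}\cos\Big(\big(\ell+\tfrac12\big)t-\frac\pi4\Big)+O(\ell^{-3/2}),\tag{B.1}$$
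see [15, Theorem 8.21.2]. Consecutive Legendre polynomials have no common zero, so on such an interval
$$P_\ell^2(\cos t)+P_{\ell+1}^2(\cos t)\asymp1/\ell.\tag{B.2}$$
The identity $(1-z^2)P_\ell'(z)=\ell(P_{\ell-1}(z)-zP_\ell(z))$ bounds the derivative in $t$ by $C\ell^{1/2}$. Hence
$$|P_\ell(\cos t)-P_\ell(\cos t')|\lesssim\min\{\ell^{-1/2},\ell^{1/2}|t-t'|\}\le|t-t'|^{1/2}.\tag{B.3}$$
The Fourier coefficients of $P_\ell(\cos t)$ are nonnegative and sum to one [15, Section 4.9]. The Christoffel–Darboux formula reads
$$\sum_{\ell=0}^k(2\ell+1)P_\ell(z)P_\ell(z')=(k+1)\frac{P_{k+1}(z)P_k(z')-P_k(z)P_{k+1}(z')}{z-z'}.\tag{B.4}$$

2. *Smooth multipliers.* Let $\beta$ be smooth with compact support in $(0,\infty)$, and let $B$ have multiplier $\beta(\ell/L)$, $L\ge1$. Then $|B(x,y)|\le C_\beta L^2(1+Ld(x,y))^{-3}$, see [11] and [9, Chapter 10]. In particular
$$\int|B(x,y)|\,dy\le C'_\beta.\tag{B.5}$$

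3. *Two-point bound.* If two laws are at total variation distance at most $1/2$ and their parameters differ by $\Delta_0$, every estimator has mean squared error at least $\Delta_0^2/16$ under one of them [17, Chapter 2]. Suppose that $E=\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$ has operator norm at most $1/2$. Then Pinsker's inequality and $z-\log(1+z)\le z^2$ for $|z|\le1/2$ give
$$d_{TV}\big(\mathcal N(0,\Gamma_1),\mathcal N(0,\Gamma_0)\big)\le\tfrac12\|E\|_{HS}.\tag{B.6}$$

4. *Gaussian variances.* Let $Y$ be centered Gaussian with covariance $\sum q_\ell P_\ell(x\cdot y)$, and let $Y'$ be an independent copy. Then
$$\begin{aligned}\operatorname{Var}\int gY&=\sum_\ell\frac{q_\ell}{2\ell+1}\|\Pi_\ell g\|^2,\\ \operatorname{Var}\iint G\,Y\otimes Y&\le2\,\mathbb E\Big|\iint G\,Y\otimes Y'\Big|^2=2\sum_{\ell,\ell'}\frac{q_\ell q_{\ell'}\|(\Pi_\ell\otimes\Pi_{\ell'})G\|^2}{(2\ell+1)(2\ell'+1)}.\end{aligned}\tag{B.7}$$
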